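# Global Convergence of Particle Gradient Descent and the Two-Piece Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic particle gradient descent (SPGD) learns an ensemble by transporting a probability measure on base classifiers. It cannot reweight mass, so the usual global convergence proofs for wide networks do not apply. We determine its worst-case guarantee on a compact parameter space. The answer is one number $\tau$: the most by which a locally best base classifier can fall short of the best one, over all weightings and labelings of the data. For analytic nondegenerate base models, SPGD with $M$ random particles and no injected noise converges almost surely to within $\tau+O(M^{-2})$ of the optimal smooth margin, and $\tau$ cannot be lowered. Langevin noise reaches the same value in polynomial time, and in the worst case needs exponential time to pass it. Hence SPGD is globally convergent exactly when $\tau=0$, which is the two-piece property from the theory of tight immersions. This property limits expressivity: all ensembles of a nondegenerate $d$-parameter model lie within $\tau$ of a fixed linear model with $d(d+3)/2$ features. Finally, letting each particle carry two base classifiers makes $\tau$ vanish for every smooth base model. The noisy dynamics then finds an $\epsilon$-optimal ensemble in time $\tilde O(\epsilon^{-(d+7)/2})$.

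## 1 Introduction

A voting classifier predicts with the average of many base classifiers, and its generalization error is controlled by its margins on the training data. It is therefore natural to maximize a smoothed margin over all probability measures on the base class. This problem is convex but infinite-dimensional.

Nitanda and Suzuki [21] proposed to solve it by SPGD, which draws one example and moves every base classifier along its own gradient. They proved convergence to stationarity. They also proved an *interior optimality property*: under regularity conditions, a stationary measure with a continuous density is optimal within its support. Small updates are diffeomorphisms, so full support is preserved, and one may hope that the method finds the optimal ensemble. However, a density need not survive in the limit. This leaves two questions. For which base models does SPGD find the optimum? How much margin can it lose on the others?

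In this paper, we answer both in terms of a single base classifier. Interior optimality uses a connected support to compare distant parameters. We show that what matters for the algorithm is connectedness of the sublevel sets of the weighted error. Interaction between the particles creates no further obstacle, beyond a term that vanishes as their number grows.

### Contributions

- We identify the worst-case loss of margin of SPGD (Theorems 1 and 3). The upper bound concerns the algorithm as it is run, with discrete steps, finitely many particles and one example shared by all of them. Convergence of the iterates is proved rather than assumed.
- We show that the same number separates polynomial from exponential time for mean-field Langevin dynamics, for every smooth base model (Theorems 2 and 3). Together these results give a necessary and sufficient condition for global convergence (Corollary 1).
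- We show that a nondegenerate model cannot be both expressive and globally trainable by these methods (Theorem 4). We then give a degenerate reparameterization of any smooth model for which the noisy method converges globally in polynomial time (Theorem 5).

### Related Work

General noise-free convergence theorems use a parameter that acts as a weight. Chizat and Bach [8] assume homogeneity, and Petit, Poon and Peyré [24] assume linear output weights. Both also assume that the flow converges. Birth–death and conic methods [25, 7] change weights explicitly. Without weights, convergence results are known for particular interaction kernels [9, 17]. We know of no earlier necessary and sufficient condition on the base model.

With injected noise, global convergence holds very generally [20, 22, 6]. For general bounded neurons, however, the bounds are exponential in the inverse temperature, including in recent work [26]. Polynomial bounds are known for special landscapes such as those of semidefinite programs [16].

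Several of our tools are borrowed.

- The Hessian of the first variation is the splitting matrix of [11, 19]. Related second-order arguments for lifted convex problems appear in [4, 15].
- Lemma B combines stochastic approximation [3], the Łojasiewicz method [27] and saddle avoidance [14].
- The noisy analysis uses the paths of Holley, Kusuoka and Stroock [12], stationarity in Fisher information [1], and conditioning on all particles but one [5]. Moving a neuron freely while its weight is zero is familiar from [28].
- The two-piece property is due to Banchoff [2], and the case $\tau=0$ of Theorem 4 is Kuiper's bound [13]. Ding, Li and Sun [10] use the same count of second derivatives to construct bad local minima of wide networks.

## 2 Infinite Ensembles and the Two-Piece Property

### 2.1 Optimization Problem

Let $\Theta$ be a compact connected real-analytic Riemannian manifold of dimension $d$, without boundary and with normalized volume $\mathrm{vol}$. A model with parameters in a box is put on a torus by substituting $\theta_l=R\sin\vartheta_l$.

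Fix inputs $x_1,\dots,x_N$. The base model is a smooth map $h=(h_1,\dots,h_N):\Theta\to[-1,1]^N$, where $h_j(\theta)=h(\theta,x_j)$ and $|\nabla h_j|\le G$. An ensemble is a probability measure $\mu$ on $\Theta$, with predictions $m_\mu=\int h\,d\mu$.

A *task* consists of labels $y\in\{\pm1\}^N$, a positive probability vector $w$, and a scale $\alpha>0$. Rational weights correspond to repeated examples. Put
$$
L(\mu)=\sum_j w_je^{-y_jm_{\mu,j}/\alpha},\qquad F(m)=\alpha\log\sum_jw_je^{-y_jm_j/\alpha}.
$$
Then $-F(m_\mu)$ is the smooth margin used in [21]. We study its *deficit*
$$
D(\mu)=F(m_\mu)-\min_\nu F(m_\nu).
$$
For uniform $w$, the minimum margin of $\mu$ is within $D(\mu)+\alpha\log N$ of the best possible.

For $u\in\mathbb R^N$, let $V_u=u^\top h$ and $\bar V_u=V_u-\min V_u$. Let
$$
\mathcal U_y=\{(-p_jy_j)_j:\ p\text{ is a positive probability vector}\}.
$$
For $u\in\mathcal U_y$, the number $-V_u(\theta)$ is the edge of the classifier $\theta$ under the weights $p$, as in boosting.

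The function $F$ is convex, and $u(m):=\nabla F(m)$ lies in $\mathcal U_y$. Its Hessian is a covariance divided by $\alpha$, so
$$
0\le\nabla^2F[z,z]\le\|z\|_\infty^2/\alpha,\qquad \|u(m)-u(m')\|_1\le\|m-m'\|_\infty/\alpha. \tag{1}
$$
Convexity gives
$$
D(\mu)\le\int\bar V_{u(m_\mu)}\,d\mu. \tag{2}
$$

### 2.2 Traps

We measure local optimality in two ways:
$$
\begin{aligned}
t(u)&=\sup\{\min\nolimits_{K}\bar V_u:\ K\text{ is a connected component of a sublevel set }\{V_u\le c\}\},\\
t_2(u)&=\sup\{\bar V_u(\theta):\ \nabla V_u(\theta)=0,\ \nabla^2V_u(\theta)\succeq0\}.
\end{aligned}
$$
Thus $t(u)$ is the height of the worst *trap*, a region that cannot be left without first increasing $V_u$. Define
$$
\tau(y)=\sup_{u\in\mathcal U_y}t(u),\qquad \tau_2(y)=\sup_{u\in\mathcal U_y}t_2(u),\qquad \tau=\max_y\tau(y)\le2 .
$$

A compact subset of $\mathbb R^N$ has the *two-piece property* if its intersection with every closed half-space is connected or empty.

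**Proposition 1.** *We have $\tau(y)\le\tau_2(y)$, and $t(u)\le\tau\|u\|_1$ for all $u$. If $h$ is injective, then $\tau=0$ if and only if $h(\Theta)$ has the two-piece property.*

The two notions of local optimality agree under the following assumption. It says that reweighting and relabeling can push any classifier in any direction, or make it a strict local optimum.

**Assumption 1 (Nondegeneracy).** *There is $\kappa$ such that for every $\theta$ and every tangent vector $\xi$ at $\theta$ with $|\xi|\le1$, some $v$ with $\|v\|_1\le\kappa$ satisfies $\nabla V_v(\theta)=\xi$ and $\nabla^2V_v(\theta)\succeq I$.*

**Proposition 2.** *Under Assumption 1, $\tau_2(y)=\tau(y)$. Moreover, if $\|u\|_1\le1$, $|\nabla V_u(\theta)|\le s$ and $\nabla^2V_u(\theta)\succeq-sI$, then*
$$
\bar V_u(\theta)\le\tau+4\kappa s. \tag{3}
$$

Assumption 1 holds when the first and second partial derivatives of $h$ are linearly independent everywhere. It also holds when $h$ is an immersion with $\|h\|_2$ constant. Appendix A verifies these claims and the following examples.

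**Example 1 (Linear and quadratic classifiers).** Let $\Theta=S^d$ and $|x_j|\le1$, and let $h(\theta,x)$ be $\theta^\top x$ or $(\theta^\top x)^2$. Then $\tau_2(y)=0$ for all inputs and labels.

**Example 2 (Sigmoidal classifiers).** Let $\Theta=S^d$ and $h(\theta,x)=\tanh(\theta^\top x)$. If the inputs are independent and uniform on a sphere about the origin, then almost surely, for all large $N$, Assumption 1 holds and $\tau>0$.

## 3 Stochastic Particle Gradient Descent

At step $k$, SPGD draws an index $j=j_k$ from $w$, independently of the past, and sets
$$
s_k(\theta)=-\frac{y_j}{\alpha}e^{-y_jm_{\mu_k,j}/\alpha}\,\nabla h_j(\theta),\qquad
\mu_{k+1}=\big(\theta\mapsto\exp_\theta(-\eta_ks_k(\theta))\big)_\sharp\,\mu_k .
$$
We use $\eta_k=\eta(k+1)^{-\beta}$ with fixed $\beta\in(3/4,1]$. The ideal method, denoted by $M=\infty$, starts from a distribution $\mu_0$. The practical method starts from the empirical measure of $M$ independent draws from $\mu_0$. These are Algorithms 1 and 3 of [21], written on a manifold.

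### 3.1 Convergence Analysis

**Theorem 1 (Convergence without noise).** *Suppose $h$ is analytic. For every task there is $\eta_0>0$ such that the following hold for $0<\eta\le\eta_0$.*

*(i) If $M<\infty$ and $\mu_0$ is absolutely continuous, then almost surely all particles converge, and their limit satisfies*
$$
D(\mu_\infty)\le\tau_2(y)+2N/M .
$$

*(ii) If in addition Assumption 1 holds, then $\tau_2(y)=\tau(y)$, and almost surely*
$$
D(\mu_\infty)\le\tau+\frac{4\kappa G^2\min(N,M)}{\alpha M^2}.
$$

*(iii) If $M=\infty$, then $\lim_kD(\mu_k)\le\tau_2(y)$ almost surely, for every $\mu_0$ in a dense $G_\delta$ set for the weak topology.*

The proof shows that all but $N$ of the limiting particles are second-order optimal for the final example weights.

For comparison, consider the noisy method, or mean-field Langevin dynamics, at temperature $\lambda$:
$$
d\theta_i=-\nabla V_{u(m_{\mu_t})}(\theta_i)\,dt+\sqrt{2\lambda}\,dB_i,\qquad \mu_t=\frac1M\sum_{i=1}^M\delta_{\theta_i(t)}. \tag{4}
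$$
The Brownian motions are independent, and the particles start independently from $\mu_0$. Write $\bar D_T=T^{-1}\int_0^T\mathbb E D(\mu_t)\,dt$ for the expected deficit at a uniformly random time, and put $H=1+\mathrm{KL}(\mu_0\|\mathrm{vol})$.

**Theorem 2 (Convergence with noise).** *There are $C,\lambda_0>0$, depending only on $\Theta$ and on bounds for the first three derivatives of the $h_j$, with the following property. Let $\lambda\le\lambda_0$ and $M\ge1/(\alpha\lambda)$, and let $\mu_0$ have a smooth positive density.*

*(i) For every smooth base model,*
$$
\bar D_T\le\tau(y)+C\lambda\log\frac1\lambda+\frac{CH}{\lambda^{2d}T}.
$$

*(ii) Under Assumption 1,*
$$
\bar D_T\le\tau+C\kappa\Big(\lambda^{1/4}+\sqrt{H/(\lambda T)}\Big).
$$

### 3.2 Lower Bound and Characterization

The leading terms in these theorems cannot be improved.

**Theorem 3 (Lower bound).** *Let $h$ be smooth and $0<r<\tau(y)$. There are a task with labels $y$ and rational weights, a nonempty open set $U_0$, and $c>0$, such that the following hold for every $\mu_0$.*

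*(i) SPGD with $\eta\le c$ satisfies $\mathbb ED(\mu_k)\ge r\mu_0(U_0)$ for all $k$ and all $M\le\infty$.*

*(ii) The dynamics (4) with $\lambda\le c$ satisfies $\mathbb ED(\mu_t)\ge r\mu_0(U_0)$ for all $t\le e^{c/\lambda}$ and all $M$.*

A smooth positive density can give $U_0$ mass arbitrarily close to one. So, for analytic models satisfying Assumption 1, $\tau(y)$ is exactly the worst limiting deficit of SPGD with small steps and many particles. The worst case is over weights, scales and initial densities. Moreover, if $\tau(y)>0$, a single task defeats every initial distribution of full support.

**Corollary 1 (Characterization of global convergence).** *For an analytic base model satisfying Assumption 1, the following are equivalent.*

*(a) $\tau=0$.*

*(b) For every task and all small $\eta$, the practical method with $\mu_0=\mathrm{vol}$ almost surely has limiting deficit $O(M^{-2})$, with a deterministic constant.*

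*(c) For every task and all small $\eta$, there is a $\mu_0$ of full support from which the ideal method has $D(\mu_k)\to0$ almost surely.*

*(d) For every task, the dynamics (4) with $\mu_0=\mathrm{vol}$ has $\bar D_T\to0$ as $\lambda\to0$, for some $M$ and $T$ polynomial in $1/\lambda$.*

*The equivalence of (a) and (d) holds for every smooth base model.*

*Proof.* Theorems 1 and 2 show that (a) implies the other statements. For (c), note that the measures of full support also form a dense $G_\delta$ set. If $\tau>0$, Theorem 3 and bounded convergence contradict each of (b), (c) and (d). ∎

## 4 Expressivity and Paired Classifiers

One motivation for optimizing over measures is to do better than a linear model on fixed features. The next theorem bounds this advantage by the margin that SPGD can lose.

**Theorem 4 (Expressivity bound).** *Suppose some $V_v$ has a local minimum at $\theta_0$ with positive definite Hessian. Such a point exists whenever $h$ is an immersion. Let $J\subset\mathbb R^N$ be spanned by the first and second partial derivatives of $h$ at $\theta_0$, so that $\dim J\le d(d+3)/2$. Then every ensemble satisfies*
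$$
\min_{z\in J}\|m_\mu-h(\theta_0)-z\|_\infty\le\tau .
$$
*In particular, if $N>d(d+3)/2$ and ensembles realize every labeling with margin $\rho$, then $\tau\ge\rho$.*

When $\tau=0$, the predictions thus span an affine space of dimension at most $d(d+3)/2$. The quadratic classifiers of Example 1 attain this dimension, and essentially nothing else does. Indeed, Little and Pohl [18] proved that, for $d\ge2$, a smooth embedding of a closed $d$-manifold with the two-piece property and this affine dimension is projectively equivalent to the Veronese embedding $\pm\theta\mapsto\theta\theta^\top$.

A redundant parameterization avoids the obstruction. Define the *paired model* on $\Theta\times\Theta\times(\mathbb R/\pi\mathbb Z)$ by
$$
\tilde h(\theta,\theta',\omega)=\cos^2\omega\;h(\theta)+\sin^2\omega\;h(\theta').
$$
Its ensembles make exactly the same predictions as those of $h$, so the learning problem is unchanged.

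**Theorem 5 (Global convergence for pairs).** *For every smooth base model, the paired model has $\tau=0$. Under the conditions of Theorem 2, the dynamics (4) for the paired model satisfies*
$$
\bar D_T\le C\lambda\log\frac1\lambda+\frac{CH}{\lambda^{(d+5)/2}\,T}.
$$
*Hence $\tilde O(1/(\alpha\epsilon))$ pairs and time $\tilde O(\epsilon^{-(d+7)/2})$ give expected deficit at most $\epsilon$, with constants independent of $N$.*

This covers smooth neural networks of any depth with bounded weights. By Theorem 3(ii), whenever $\tau>0$, the same dynamics without pairing needs time exponential in $1/\lambda$ on some task.

The noise is needed here. Noise-free SPGD on pairs retains the lower bound of the original model (Appendix D). In particular, Assumption 1 cannot simply be dropped from Corollary 1.

## 5 Conclusion

The worst-case margin of particle gradient descent is determined by the traps of one base classifier. For nondegenerate models, global convergence is equivalent to the two-piece property, which confines ensembles to a quadratic number of features. Pairing together with small noise removes this restriction.

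Our results have three limitations beyond compactness. Theorem 1 gives no rate in the number of steps. Its part (iii) covers generic initial distributions, and we do not prove it for every density; related flows with infinitely many particles can fail to converge [23]. Theorems 2 and 5 are in continuous time.

# Appendix

Positive constants $c$ and $C$ may change from line to line.

## A Traps and Optimality Conditions

**Lemma A.** *Let $r\ge0$. Then $t(u)>r$ if and only if some nonempty open set $U$ satisfies*
$$
r<\inf_U\bar V_u<\min_{\partial U}\bar V_u. \tag{5}
$$

*Proof.* Given (5), the minimum of $V_u$ on $\overline U$ is attained at a point of $U$. Consider the sublevel set at that level. Its component through this point misses $\partial U$, so it lies in $U$. Hence $t(u)>r$.

Conversely, let $K$ be a component of $E=\{V_u\le c\}$ with $\min_K\bar V_u>r$. In a compact metric space, a component is the intersection of the clopen sets that contain it. By compactness, some clopen subset $A$ of $E$ contains $K$ and misses $\{\bar V_u\le r\}$. Take an open $U\supset A$ whose closure misses $E\setminus A$. Then $V_u>c$ on $\partial U$, and $\inf_UV_u=\min_AV_u\le c$. This gives (5). ∎

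**Proof of Proposition 1.** A set satisfying (5) contains a local minimizer, so $t\le t_2$. Condition (5) is open in $u$, so $t$ is lower semicontinuous. It is also positively homogeneous, and the cones over the sets $\mathcal U_y$ have dense union. Hence $t(u)\le\tau\|u\|_1$.

Let $h$ be injective. The two-piece property then says that all sublevel sets are connected, which gives $\tau=0$.

Conversely, suppose $\tau=0$ and $\{V_u\le c\}$ is a disjoint union of nonempty compact sets $A$ and $B$. Both contain global minimizers of $V_u$. Let $\theta_0$ be a global minimizer with $\|h(\theta_0)\|_2$ largest, say $\theta_0\in A$, and put $v=-h(\theta_0)$. By injectivity, $\theta_0$ is the only minimizer of $V_v$ on $\operatorname{argmin}V_u$.

Take an open $U\supset B$ whose closure misses $A$. As $s\downarrow0$,
$$
\inf_UV_{u+sv}=\min V_u+s\min_{B\cap\operatorname{argmin}V_u}V_v+o(s).
$$
For small $s$, this exceeds $V_{u+sv}(\theta_0)$ and is less than $\min_{\partial U}V_{u+sv}$. Lemma A gives $t(u+sv)>0$, a contradiction. ∎

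**Proof of Proposition 2.** Let $s'>s$, and take $v$ from Assumption 1 with $\xi=-\nabla V_u(\theta)/s'$. Then $V_{u+s'v}$ has zero gradient and positive definite Hessian at $\theta$. So $\{\theta\}$ is a component of one of its sublevel sets, and
$$
\bar V_u(\theta)\le t(u+s'v)+2\kappa s'\le\tau(1+\kappa s')+2\kappa s'.
$$
Since $\tau\le2$, letting $s'\downarrow s$ proves (3).

If $s=0$ and $u\in\mathcal U_y$, then $u+s'v$ lies in the open cone over $\mathcal U_y$ for small $s'$. We may then replace $\tau$ by $\tau(y)$, which gives $\tau_2(y)\le\tau(y)$. ∎

**Proof of Theorem 4.** If $h$ is an immersion, let $\theta_0$ maximize $\|h\|_2^2$ and put $v=-h(\theta_0)$. Then $\nabla V_v(\theta_0)=0$ and $\nabla^2V_v(\theta_0)\succeq dh^\top dh\succ0$. This proves the existence claim.

Let $u\perp J$. The gradient and Hessian of $V_u$ vanish at $\theta_0$. Hence $\theta_0$ is a strict local minimizer of $V_{\pm u+sv}$ for every $s>0$, and $\bar V_{\pm u+sv}(\theta_0)\le\tau\|{\pm u}+sv\|_1$. Letting $s\downarrow0$ and integrating against $\mu$ gives
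$$
|u^\top(m_\mu-h(\theta_0))|\le\tau\|u\|_1 .
$$
The distance bound follows by $\ell^1$–$\ell^\infty$ duality.

If $N>\dim J$, choose $u\perp J$ with $\|u\|_1=1$. Ensembles with margin $\rho$ for the labelings $\pm\operatorname{sign}u$ have $u^\top m\ge\rho$ and $u^\top m\le-\rho$, respectively. Thus $2\rho\le2\tau$. ∎

**Verification of the examples.** If the first and second derivatives are independent, the gradient and Hessian of $V_v$ at a point can be prescribed freely. If $h$ is an immersion with constant norm, then $v=-h(\theta)$ gives zero gradient and Hessian $dh^\top dh$ at $\theta$. We add a large multiple of it to a vector that produces the gradient $\xi$. In both cases compactness gives a uniform $\kappa$.

In Example 1, $V_u$ is a linear or quadratic form on a sphere. Every critical point of such a form with nonnegative Hessian is a global minimizer.

In Example 2, rotation invariance makes $\mathbb E_xh(\theta,x)^2$ constant, and $Q=\mathbb E_x\nabla h\nabla h^\top$ is positive definite. The uniform law of large numbers gives two facts at $\theta$, uniformly in $\theta$.

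- The vector $v=-h(\theta)/N$ produces gradient $o(1)$ and Hessian $Q+o(1)$.
- The vector $v=dh(\theta)\zeta/N$ produces gradient $(Q+o(1))\zeta$ and Hessian $O(|\zeta|)$.

A large fixed multiple of the first vector plus a suitable second one verifies Assumption 1.

Next, restrict to a great circle on whose plane the inputs have nonzero, pairwise nonparallel projections. There $h_j=\tanh(r_j\cos(\varphi-\varphi_j))$, whose complex poles have real part $\varphi_j+\pi/2$ modulo $\pi$. These are distinct for different $j$, so $1,h_1,\dots,h_N$ are linearly independent. Theorem 4 gives $\tau>0$ once $N>d(d+3)/2$.

## B Convergence Analysis

**Lemma B.** *Let $Z$ be a closed analytic Riemannian manifold, and let $f=\sum_jw_jf_j$ with each $f_j$ analytic. Suppose every map $z\mapsto\exp_z(-\eta_k\nabla f_j(z))$ is a local diffeomorphism. Then, for almost every sequence $(j_k)$ and almost every starting point, the iteration*
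$$
z_{k+1}=\exp_{z_k}(-\eta_k\nabla f_{j_k}(z_k))
$$
*converges to a point where $\nabla f=0$ and $\nabla^2f\succeq0$.*

*Proof.* **Step 1: comparison with the flow.** Choose $\nu\in(1-\beta,\beta-\frac12)$. For each $j$, the series $\sum_kk^\nu\eta_k(\mathbf 1[j_k=j]-w_j)$ converges almost surely, because its terms are independent and centered with summable variances. By Abel summation,
$$
\sup_{l\ge k}\Big|\sum_{i=k}^l\eta_i(\mathbf 1[j_i=j]-w_j)\Big|=O(k^{-\nu}). \tag{6}
$$
Fix a sequence satisfying (6) for all $j$. The rest of the proof is deterministic.

Let $k_n$ be the first index with $\sum_{i<k_n}\eta_i\ge n$. Let $\Psi_n$ be the composition of steps $k_n,\dots,k_{n+1}-1$, and let $\Psi$ be the time-one map of $-\nabla f$.

Embed $Z$ in a Euclidean space and extend the maps smoothly. A step then has the form $z\mapsto z+\eta_kX_{j_k}(z)+O(\eta_k^2)$, with the error bounded in $C^1$. Within a block, each sequence $X_j(z_k)$ has bounded total variation. Summation by parts and (6) show that replacing $X_{j_k}$ by $\sum_jw_jX_j$ changes every partial sum over the block by $O(k_n^{-\nu})$.

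Gronwall's inequality now shows that the iterates follow the flow throughout the block with error $O(k_n^{-\nu})$. The same argument applies to the iteration together with its differential. Since $k_n\ge cn^{1/(1-\beta)}$ for $\beta<1$, and $k_n$ grows exponentially for $\beta=1$, there is $q>1$ with
$$
\|\Psi_n-\Psi\|_{C^1}\le\delta_n:=Cn^{-q}. \tag{7}
$$

**Step 2: convergence.** Write $\zeta_n=z_{k_n}$ and $g_n=|\nabla f(\zeta_n)|$. Along the flow, the gradient norm changes by a bounded factor in unit time. Thus (7) gives
$$
\operatorname{dist}(\zeta_{n+1},\zeta_n)\le C(g_n+\delta_n),\qquad f(\zeta_{n+1})\le f(\zeta_n)-cg_n^2+C_1\delta_n^2 .
$$
Put $R_n=(C_1+1)\sum_{i\ge n}\delta_i^2$. Then $f(\zeta_n)+R_n$ decreases to a limit $f_\infty$. The numbers $E_n=f(\zeta_n)+R_n-f_\infty$ are positive and satisfy
$$
E_n-E_{n+1}\ge c(g_n+\delta_n)^2 .
$$

The Łojasiewicz gradient inequality and compactness give $\gamma<1$ such that $|f-f_\infty|^\gamma\le C|\nabla f|$ wherever $|f-f_\infty|$ is small. We may increase $\gamma$ so that $q/(2q-1)\le\gamma<1$. Then $R_n^\gamma\le C\delta_n$, and hence $E_n^\gamma\le C(g_n+\delta_n)$ for large $n$. By concavity,
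$$
E_n^{1-\gamma}-E_{n+1}^{1-\gamma}\ge c(g_n+\delta_n).
$$
So $\sum_n(g_n+\delta_n)<\infty$, and $\zeta_n$ converges to a critical point. By Step 1, so does $z_k$.

**Step 3: saddles.** Let $z_*$ be a critical point whose Hessian has a negative eigenvalue. In normal coordinates, $A=d\Psi(z_*)=e^{-\nabla^2f(z_*)}$ is symmetric. Split the space into $E_+\ne0$, where $A$ has eigenvalues at least some $\Lambda>1$, and $E_0$, where its eigenvalues are at most one.

Put $\iota=(\Lambda-1)/4$. By (7), there is a ball $B$ around $z_*$ on which $\|d\Psi_n-A\|\le\iota$ for all $n\ge n_0$.

Consider two distinct orbits that stay in $B$ from some block $n_1\ge n_0$ onward, with difference $(e_+,e_0)$. If $|e_+|\ge|e_0|$, then the next difference satisfies
$$
|e_+'|\ge(\Lambda-2\iota)|e_+|=(1+2\iota)|e_+|\ge|e_0'| .
$$
The difference would grow geometrically, which is impossible in $B$. So the points whose orbits stay in $B$ from block $n_1$ lie on a Lipschitz graph over a subset of $E_0$. This is a null set, and its preimage under the preceding local diffeomorphisms is null.

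Countably many such balls cover all critical points with a negative eigenvalue. A union over these balls and over $n_1$ finishes the proof. ∎

**Proof of Theorem 1.** (i) The practical method is the iteration of Lemma B on $Z=\Theta^M$, with $f_j=Me^{-y_jm_j/\alpha}$ and $m=M^{-1}\sum_ih(\theta_i)$.

The differential of a step consists of a block-diagonal part within $O(\eta)$ of an isometry and a coupling part of rank at most one. The coupling part has norm $O(\eta\sqrt M\cdot M^{-1/2})=O(\eta)$. So the steps are local diffeomorphisms for $\eta\le\eta_0$, with $\eta_0$ independent of $M$.

By Lemma B and Fubini's theorem, the particles converge almost surely to a second-order critical point $(\theta_i)$ of $L$. It is also such a point of $F=\alpha\log L$. With $u=u(m)$, this means that $\nabla V_u(\theta_i)=0$ for all $i$, and that for all tangent vectors $\xi_i$,
$$
\sum_i\nabla^2V_u(\theta_i)[\xi_i,\xi_i]+\frac1M\nabla^2F[z,z]\ge0,\qquad z=\sum_idh(\theta_i)\xi_i . \tag{8}
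$$

Suppose $N+1$ particles had directions $\xi_i$ of negative curvature for $V_u$. The vectors $dh(\theta_i)\xi_i\in\mathbb R^N$ would be linearly dependent. Rescaling the $\xi_i$ by the coefficients of a dependence would give $z=0$ and violate (8).

Hence all but at most $N$ particles satisfy $\bar V_u(\theta_i)\le\tau_2(y)$. The others satisfy $\bar V_u(\theta_i)\le2$, and (2) proves (i).

(ii) Taking only one $\xi_i$ nonzero in (8) and using (1) gives $\nabla^2V_u(\theta_i)\succeq-G^2(\alpha M)^{-1}I$. By (3), each exceptional particle has $\bar V_u(\theta_i)\le\tau+4\kappa G^2/(\alpha M)$. There are at most $\min(N,M)$ of them, and the others have $\bar V_u(\theta_i)\le\tau$. Now apply (2).

(iii) Let $\bar s_k$ be the conditional mean of $s_k$. Taylor's formula gives
$$
L(\mu_{k+1})=L(\mu_k)-\eta_k\langle\bar s_k,s_k\rangle_{L^2(\mu_k)}+O(\eta_k^2)\le L(\mu_k)+\eta_kY_k+C\eta_k^2,
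$$
where the $Y_k$ are martingale differences bounded uniformly in $\mu_0$. So $L(\mu_k)$ converges almost surely to some $L_\infty$. Moreover, $\mathbb E(L_\infty-L(\mu_k))_+\le\epsilon_k$ for numbers $\epsilon_k\to0$ independent of $\mu_0$.

Put $\ell=e^{\tau_2(y)/\alpha}\min L$, so that $D\le\tau_2(y)$ is equivalent to $L\le\ell$. Then
$$
R(\mu_0):=\mathbb E(L_\infty-\ell)_+=\inf_k\big\{\mathbb E(L(\mu_k)-\ell)_++\epsilon_k\big\}.
$$
Each term on the right is weakly continuous in $\mu_0$, so the sets $\{R<1/n\}$ are open. By (i), for all large $M$ they contain the empirical measure of almost every $M$-tuple. They are therefore dense. Baire's theorem shows that $\{R=0\}$ is a dense $G_\delta$ set. ∎

## C Convergence with Noise

In this section, integrals are taken with respect to volume and $\lambda$ is small.

**Lemma C.** *Let $u\in\mathcal U_y$, $V=\bar V_u$ and $\delta>0$. For every smooth $f$ on $\Theta$,*
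$$
\int_{\{V>\tau(y)+\delta\}}f^2e^{-V/\lambda}\le C\lambda^{-d}e^{-\delta/\lambda}\int f^2e^{-V/\lambda}+C\lambda^{2-2d}\int|\nabla f|^2e^{-V/\lambda}.
$$

*Proof.* Cover $\Theta$ by the $n\le C\lambda^{-d}$ open balls of radius $\lambda$ centered at a maximal $\lambda$-separated set. Their volumes are comparable to $\lambda^d$, and their triples have bounded overlap.

Suppose a ball $Q_0$ contains a point $\theta$ with $b:=V(\theta)>\tau(y)+\delta$. The component of $\{V\le b\}$ through $\theta$ contains a point where $V\le\tau(y)$. By connectedness, there is a chain of distinct balls $Q_0,\dots,Q_r$, each meeting this component, such that consecutive balls intersect and $Q_r$ contains that point.

By the Poincaré inequality on $3Q_l$, the squared difference between the averages of $f$ on $Q_l$ and $Q_{l+1}$ is at most $C\lambda^{2-d}\int_{3Q_l}|\nabla f|^2$. Since $r<n$, the Cauchy–Schwarz inequality gives
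$$
\int_{Q_0}f^2\le C\int_{Q_r}f^2+Cn\lambda^2\int_{\bigcup_l3Q_l}|\nabla f|^2 .
$$
We have $V\ge b-C\lambda$ on $Q_0$, $V\le b+C\lambda$ on every $3Q_l$, and $V\le b-\delta+C\lambda$ on $Q_r$. Multiply by $e^{-b/\lambda}$ and sum over the at most $n$ choices of $Q_0$. ∎

**Proof of Theorem 2.** Put $W=MF(m)$ on $\Theta^M$. Then (4) is the Langevin diffusion for $W$. Let $\rho_t$ be its density, and set
$$
I_i(t)=\mathbb E|\nabla_iW+\lambda\nabla_i\log\rho_t|^2 .
$$
By the Fokker–Planck equation, the free energy $\mathbb EF+(\lambda/M)\int\rho_t\log\rho_t$ has derivative $-M^{-1}\sum_iI_i$. Since $|F|\le1$ and relative entropy is nonnegative,
$$
\frac1T\int_0^T\frac1M\sum_iI_i\,dt\le\frac{2H}{T}. \tag{9}
$$

(i) Fix $t$ and $i$, and condition on the other particles. Let $\rho$ be the conditional density of $\theta_i$. Put $m^i=M^{-1}\sum_{l\ne i}h(\theta_l)$ and $V=\bar V_{u(m^i)}$. By (1) and $M\ge1/(\alpha\lambda)$,
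$$
|\bar V_{u(m)}-V|\le2\lambda,\qquad V\le W-W_0\le V+\lambda,
$$
where $W_0=MF(m^i)+\min V_{u(m^i)}$ does not depend on $\theta_i$.

Apply Lemma C to $f^2=\rho\,e^{(W-W_0)/\lambda}$ with $\delta=(d+1)\lambda\log(1/\lambda)$. We have $\rho\le f^2e^{-V/\lambda}\le e\rho$ and
$$
|\nabla f|^2e^{-V/\lambda}\le\frac{e}{4\lambda^2}\,|\nabla_iW+\lambda\nabla\log\rho|^2\rho .
$$
Averaging over the other particles gives
$$
\mathbb P\big(V(\theta_i)>\tau(y)+\delta\big)\le C\lambda+C\lambda^{-2d}I_i .
$$
Since $V\le2$, the claim follows from (2) and (9).

(ii) Let all derivatives be in $\theta_i$, and write $R=\nabla W+\lambda\nabla\log\rho_t$. Integration by parts gives $I_i\ge\mathbb E|\nabla W|^2-2\lambda\,\mathbb E\Delta W$, so
$$
\mathbb E|\nabla W|^2\le I_i+C\lambda .
$$

Let $S\succeq0$ be the negative part of $\nabla^2W$. The first three derivatives of $W$ are bounded by $C$, because $1/(\alpha M)\le1$. So $S$ is bounded and Lipschitz. Integrating the divergence of $S\nabla W$ by parts gives
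$$
-\mathbb E\|S\|_F^2+\mathbb E\langle\operatorname{div}S,\nabla W\rangle=\frac1\lambda\mathbb E\langle S\nabla W,\nabla W-R\rangle\ge-\frac1{4\lambda}\mathbb E\langle SR,R\rangle .
$$
Using $2\sqrt{I_i}\le\lambda+I_i/\lambda$, we obtain
$$
\mathbb E|\nabla W|^2+\mathbb E\|S\|_F^2\le C(\sqrt\lambda+I_i/\lambda).
$$

Finally, with $u=u(m)$, we have $\nabla V_u(\theta_i)=\nabla W$ and $\nabla^2V_u(\theta_i)\succeq\nabla^2W-G^2\lambda I$. So (3) applies with $s=|\nabla W|+\|S\|_F+G^2\lambda$. Now use (2), Jensen's inequality and (9). ∎

**Proof of Theorem 5.** Fix $u$ with $\|u\|_1=1$ and put $V=\bar V_u$. The corresponding function for the paired model is
$$
\tilde V=\cos^2\omega\,V(\theta)+\sin^2\omega\,V(\theta').
$$
By symmetry, it suffices to treat points $z=(\theta,\theta',\omega)$ with $V(\theta)\le V(\theta')$ and $|\omega|\le\pi/2$. Move $\omega$ to $0$, then move $\theta'$ to a minimizer of $V$, then move $\omega$ to $\pi/2$. Along this path $\tilde V$ does not increase, and it ends at zero. Hence $\tau=0$.

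For the rate, we show that for every smooth $f$ and every $\delta>0$,
$$
\int_{\{\tilde V>\delta\}}f^2e^{-\tilde V/\lambda}\le C\lambda^{-(d+1)/2}\Big(e^{-\delta/\lambda}\int f^2e^{-\tilde V/\lambda}+\mathcal E\Big),\qquad\mathcal E=\int|\nabla f|^2e^{-\tilde V/\lambda}. \tag{10}
$$

Let $B$ be the ball of radius $\sqrt\lambda$ around a minimizer of $V$. Then $V\le C\lambda$ on $B$, and $\mathrm{vol}(B)\ge c\lambda^{d/2}$. For $b\in B$ and $\sigma\in[0,\sqrt\lambda]$, put
$$
z_1=(\theta,\theta',\sigma),\qquad z_2=(\theta,b,\sigma),\qquad z_3=(\theta,b,\pi/2-\sigma).
$$
We have the following bounds:

- $\tilde V\le\tilde V(z)+2\lambda$ on the segment from $z$ to $z_1$;
- $\tilde V\le V(\theta)+C\lambda\le\tilde V(z)+C\lambda$ on the slice $(\theta,\cdot,\sigma)$ and on the circle $(\theta,b,\cdot)$;
- $\tilde V(z_3)\le C\lambda$.

Start from
$$
\tfrac14f(z)^2\le|f(z)-f(z_1)|^2+|f(z_1)-f(z_2)|^2+|f(z_2)-f(z_3)|^2+f(z_3)^2 .
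$$
Multiply by $e^{-\tilde V(z)/\lambda}$, average over $b$ and $\sigma$, and integrate over the points $z$ under consideration with $\tilde V(z)>\delta$.

By the Cauchy–Schwarz inequality in $\omega$, the first term contributes at most $C\mathcal E$ and the third at most $C\mathcal E/\mathrm{vol}(B)$.

For the second term, bound the weight by $e^{-V(\theta)/\lambda}$, extend the integrals in $\theta'$ and $b$ to all of $\Theta$, and apply the Poincaré inequality of $\Theta$. This term contributes at most $C\mathcal E/(\sqrt\lambda\,\mathrm{vol}(B))$.

In the last term, the weight is at most $Ce^{-\delta/\lambda}e^{-\tilde V(z_3)/\lambda}$, and averaging again costs a factor $1/(\sqrt\lambda\,\mathrm{vol}(B))$. This proves (10).

Using (10) in place of Lemma C in the proof of Theorem 2(i) gives the stated bound. For the last claim, take $\mu_0$ uniform, $\lambda\log(1/\lambda)$ a small multiple of $\epsilon$, $M=\lceil1/(\alpha\lambda)\rceil$, and $T=\lambda^{-(d+7)/2}$. ∎

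## D Lower Bound

**Proof of Theorem 3.** Choose $r<r_1<r_2<\tau(y)$. By Lemma A, there are $u\in\mathcal U_y$ and an open set $U$ such that $V=\bar V_u$ satisfies
$$
r_2<\inf_UV<\min_{\partial U}V .
$$
This condition is open, so we may take $u$ rational. Set $w_j=|u_j|$. Then $u(0)=u$, and (1) gives $\|u(m)-u\|_1\le1/\alpha$ on $[-1,1]^N$.

The critical values of $V$ form a compact set, which is null by Sard's theorem. So there is an interval $[a,b]$ of regular values with $\inf_UV<a<b<\min_{\partial U}V$. On the band $\{a\le V\le b\}$ we have $|\nabla V|\ge g>0$. Fix $\alpha$ so large that $r_2-2/\alpha\ge r_1$ and $G/\alpha\le g/2$. Then, for every $m\in[-1,1]^N$,
$$
\langle\nabla V,\nabla V_{u(m)}\rangle\ge\tfrac12|\nabla V|^2\quad\text{on the band}. \tag{11}
$$

Given $\mu$, transfer its mass in $U$ linearly to a global minimizer of $V$. Along this segment of measures, $F$ decreases at rate at least $(r_2-2/\alpha)\mu(U)$. Therefore
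$$
D(\mu)\ge r_1\mu(U).
$$
Put $U_0=U\cap\{V<a\}$. It remains to show that a particle started in $U_0$ lies in $U$ at the given time with probability at least $r/r_1$.

(i) Let $\chi$ be smooth and nondecreasing, equal to $0$ below $a$ and to $1$ above $b$. Define $\Phi=\chi(V)$ on $U$ and $\Phi=1$ elsewhere. This function is smooth, because $V>b$ near $\partial U$.

The conditional mean of $s_k$ is a positive multiple of $\nabla V_{u(m_{\mu_k})}$. By (11), its inner product with $\nabla\Phi$ is nonnegative everywhere. Hence the positions $\theta_k$ of the particle satisfy
$$
\mathbb E\Phi(\theta_{k+1})\le\mathbb E\Phi(\theta_k)+C\eta_k^2 .
$$
Since $\Phi(\theta_0)=0$, we get $\mathbb P(\theta_k\notin U)\le C\eta^2$ for all $k$ and $M$. This is small enough when $\eta$ is small.

(ii) Stop the particle when $V$ first reaches $b$, which must happen before it leaves $U$. By Itô's formula, $Y=e^{(V(\theta_t)-b)/(4\lambda)}$ has drift
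$$
\frac{Y}{4\lambda}\Big(-\langle\nabla V,\nabla V_{u(m)}\rangle+\tfrac14|\nabla V|^2+\lambda\Delta V\Big).
$$
For small $\lambda$, (11) makes this nonpositive on the band. Below the band it is at most $C\lambda^{-1}e^{-(b-a)/(4\lambda)}$. So the probability of stopping by time $t$ is at most
$$
(1+Ct/\lambda)\,e^{-(b-a)/(4\lambda)}.
$$
For $t\le e^{(b-a)/(8\lambda)}$, this tends to zero with $\lambda$, uniformly in $M$. ∎

**Pairs without noise.** In the paired model, the mean stochastic gradients in $\theta$ and $\theta'$ are nonnegative multiples of $\nabla V_{u(m)}(\theta)$ and $\nabla V_{u(m)}(\theta')$. The proof of (i) therefore applies to $\Phi(\theta)+\Phi(\theta')$. On the same task, and for small $\eta$, it gives
$$
\mathbb ED(\mu_k)\ge r\,\mu_0\{\theta,\theta'\in U_0\}
$$
for all $k$ and $M$, although the paired model has $\tau=0$.
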